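# Bayesian Penalty Mixing across Coordinates: The Exact Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** A prior on the multiplier of a separable penalty yields a non-separable penalty whose posterior mode chooses its own threshold. Ročková and George (2016) argued, from a calculation with gamma hyperpriors, that this does not make the LASSO adaptive to sparsity. We determine what can be achieved with any hyperprior and any nondecreasing concave base penalty $\rho$. The setting is the estimation of $n$ normal means over the balls $\sum|\beta_i|^q\le p$, where $0\le q<2$ and the unknown $p$ is $o(n)$, with $p\gg(\log n)^{q/2}$ if $q>0$. Some sequence of hyperpriors makes the global mode adaptively rate-minimax if and only if $\rho(x)=O(x^q)$ as $x\to\infty$. In that case an explicit choice attains the minimax constant. Thus the fully Bayes LASSO can adapt precisely when $q\ge1$. When the condition fails, we find the price, including its constant. For the LASSO with $q<1$, the risk $p[2\log(n/p^q)]^{1-q/2}$ is attained asymptotically for all such $p$ at once, and improving it by a fixed factor at one radius costs a power of $n$ at another.

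## 1 Introduction

### 1.1 Fixed versus Mixed Penalties

A separable penalty with a fixed multiplier applies the same threshold however many signals are present. A prior on the multiplier lets the coordinates choose the threshold together. However, they communicate only through the total value of the penalty, and this number confounds how many signals there are with how large they are. We want to know exactly how much is lost as a result.

Suppose that $n\ge2$ and that we observe

$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n. \tag{1}$$

Fix $0\le q<2$ and an amplitude bound $M=M_n\in[\sqrt{2\log n},\infty]$. For $p\ge1$, let

$$\Theta(p)=\Big\{\beta\in\mathbb R^n:\ \sum_i|\beta_i|^q\le p,\ \ \max_i|\beta_i|\le M\Big\}, \tag{2}$$

with $0^0=0$. When $M=\infty$ these are the usual $\ell_q$ balls, and $q=0$ gives the nearly black vectors. We call a sequence $p_n$ *sparse* if $p_n=o(n)$ and either $q=0$ and the $p_n$ are positive integers, or $q>0$ and $p_n/(\log n)^{q/2}\to\infty$. Along sparse sequences, the minimax risk under squared error loss is asymptotic to

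$$R^*(p)=p\,[2\log(n/p)]^{1-q/2} \tag{3}$$

(Donoho et al., 1992; Donoho and Johnstone, 1994b; see also Remark 1 below).

A *base penalty* is a nondecreasing concave function $\rho$ on $[0,\infty)$ with $\rho(0)=0$, normalized by $\rho(1)=1$. Examples are the LASSO $\rho(x)=x$, the bridge $x^r$ with $0<r<1$, the log penalty $\log_2(1+x)$, the capped penalty $\min(x,1)$ and the $\ell_0$ penalty $\mathrm I(x>0)$. Write $J(\beta)=\sum_i\rho(|\beta_i|)$. Mixing the possibly improper priors $e^{-\lambda J(\beta)}$ over a probability measure $\mu$ on $[0,\infty)$ leads to the global mode

$$\widehat\beta\in\arg\min_\beta\Big\{\tfrac12\|y-\beta\|^2+\psi(J(\beta))\Big\},\qquad \psi(t)=-\log\int e^{-\lambda t}\,\mu(\mathrm d\lambda). \tag{4}$$

A minimizer exists by lower semicontinuity, and our results hold for any measurable choice. The *mixing measure* $\mu$ may depend on $n$.

The measure $\mu$ is the hyperprior $\pi$ reweighted by the normalizing constant of the conditional prior. For the LASSO, $\mu(\mathrm d\lambda)\propto\lambda^n\pi(\mathrm d\lambda)$. If the reweighted measure has infinite mass, the marginal prior is infinite at the origin, which is then a mode whatever the data. We disregard this degenerate case.

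### 1.2 The Price of Mixing

Hyperpriors on $\lambda$ were used by Park and Casella (2008) for the LASSO and by Polson et al. (2014) for the bridge. Ročková and George (2016) examined the resulting mode as the first example of Bayesian penalty mixing. They observed that under a gamma hyperprior the LASSO threshold is driven by the size of the signals, and they turned instead to the Spike-and-Slab LASSO. Their calculation leaves open whether the fault lies with the gamma family or with the LASSO.

Lower bounds for Laplace and other global shrinkage priors were proved by Castillo et al. (2015) and Bhattacharya et al. (2016). These concern the whole posterior distribution, which can behave very differently from its mode. On the positive side, (3) is attained adaptively, over various ranges of $p$ and $q$, by FDR thresholding (Abramovich et al., 2006; Jiang and Zhang, 2013), by complexity penalties (Wu and Zhou, 2013) and by SLOPE (Su and Candès, 2016). Abramovich et al. (2007) obtain adaptive rates for posterior modes under priors on the model size. Any price paid by (4) is therefore due to the form of the penalty.

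The price turns out to be governed by the function

$$g(u)=\inf_{1\le x\le M}\ x^q\Big(1+\frac{u}{\rho(x)}\Big),\qquad u\ge0, \tag{5}$$

where $x$ ranges over finite values. Up to rounding, $g(u)$ is the smallest radius at which (2) contains a vector of equal spikes, of height at least one, with total penalty $u$. Define

$$\mathcal R(p)=p\,\Big[2\log\Big(e+\frac{n}{g(p)}\Big)\Big]^{1-q/2}. \tag{6}$$

We prove three things about the global mode along sparse sequences:

- One explicit mixing measure, which does not depend on $p$, has maximum risk at most $(1+o(1))\mathcal R(p)$ over $\Theta(p)$ (Theorem 1).
- Any mixing measure that improves on $\mathcal R(p)$ by a fixed factor is worse than $\mathcal R$ by a power of $n/g(p)$ at a smaller radius (Theorem 2).
- For $M=\infty$, adaptation at the minimax rate is possible if and only if $\rho(x)=O(x^q)$, and the minimax constant is then attainable too (Corollary 1).

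Section 2 gives a finite-sample result for the LASSO. Section 3 reduces the mode to a thresholding rule, and Section 4 bounds its threshold. Section 5 contains the risk bounds, and Section 6 closes with a discussion.

We write $R(\beta_0)=\mathsf E_{\beta_0}\|\widehat\beta-\beta_0\|^2$ and $\bar R(p)=\sup_{\Theta(p)}R$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$, and $C$ is an absolute constant that may change from line to line.

## 2 Fully Bayes LASSO

The function $\psi$ in (4) is continuous, concave and nondecreasing, with $\psi(0)=0$. Its right derivative satisfies $\psi'(J(\beta))=\mathsf E[\lambda\,|\,\beta]$. For $\rho(x)=x$, the mode soft-thresholds $y$ at the level $\psi'(\|\widehat\beta\|_1)$. This is equation (7) of Ročková and George (2016), and a special case of Lemma 2 below.

On nearly black vectors of unrestricted size, their negative conclusion holds for every hyperprior and every $n$.

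**Proposition 1.** *Let $\rho(x)=x$, $q=0$ and $M=\infty$, and let $\lambda_*$ be the smallest point in the support of $\mu$. For every integer $1\le p\le n$, the maximum risk $\bar R(p)$ is at least that of the ordinary LASSO with fixed parameter $\lambda_*$. In particular, $\bar R(1)\ge n$ under any gamma hyperprior.*

*Proof.* Let the first $p$ entries of $\beta_0$ equal $A$ and the rest vanish. Fix $\varepsilon$ and let $A\to\infty$. Comparing $\widehat\beta$ with $y$ in (4) gives $\|y-\widehat\beta\|^2\le2\psi(\|y\|_1)=O(A)$, so $\|\widehat\beta\|_1\to\infty$. By concavity, $\lim_{t\to\infty}\psi'(t)=\lim_{t\to\infty}\psi(t)/t=\lambda_*$. Fatou's lemma yields

$$\bar R(p)\ge p(1+\lambda_*^2)+(n-p)\,\mathsf E(|\varepsilon_1|-\lambda_*)_+^2 .$$

The right side is the maximum risk of soft thresholding at $\lambda_*$, because its scalar risk is nondecreasing in $|\beta_{0i}|$ with limit $1+\lambda_*^2$ (Donoho and Johnstone, 1994a). For a gamma hyperprior, $\lambda_*=0$. ∎

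Here one huge coordinate is enough to drive the threshold to the bottom of its range. When $q>0$ or $M<\infty$, the coordinates cannot be arbitrarily large, and a slowly growing $\rho$ limits their influence further. The rest of the paper quantifies these effects.

## 3 Fully Bayes Concave Penalties

For any base penalty, $\rho(x)/x$ is nonincreasing, $\rho$ is subadditive, and $1\le\rho(x)\le x$ for $x\ge1$. The multiplier that produces a selection threshold $\Delta\ge0$ is

$$L(\Delta)=\sup_{x>0}\frac{\Delta x-x^2/2}{\rho(x)}. \tag{7}$$

For the LASSO, $L(\Delta)=\Delta$. Part (b) of the next lemma is the familiar sandwich between soft and hard thresholding (Antoniadis and Fan, 2001; Zhang and Zhang, 2012).

**Lemma 1.** *(a) $L$ is a convex increasing bijection of $[0,\infty)$, and $L(\Delta+1)-L(\Delta)\ge1/2$. If $\Delta\ge1$ and $0\le\Delta'\le\Delta$, then $L(\Delta)-L(\Delta')\le\Delta(\Delta-\Delta')$.*

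*(b) Any minimizer $b$ of $\frac12(z-b)^2+L(\Delta)\rho(|b|)$ lies between $0$ and $z$, satisfies $|z-b|\le\Delta$, and vanishes if $|z|<\Delta$.*

*(c) For $z\ge0$, $\ \sup_{x\ge0}\{zx-x^2/2-L(\Delta)\rho(x)\}\ge\frac12(z-\Delta)_+^2$.*

*Proof.* (a) $L$ is a supremum of affine functions, and $L(0)=0$. For $\Delta>0$ the supremum is positive and may be restricted to $x\le\Delta$, where $x/\rho(x)\le\max(1,\Delta)$. This gives $0<L(\Delta)\le\Delta\max(1,\Delta)$, and hence the first claim. It also gives the last claim. By convexity, $L(\Delta+1)-L(\Delta)\ge L(1)\ge1/2$.

(b) A point outside the interval between $0$ and $z$ is strictly worse than the nearer endpoint. If $|z|<\Delta$, then $|z|x-x^2/2<L(\Delta)\rho(x)$ for all $x>0$, so $b=0$. Finally, compare $b$ with the point at distance $x$ from $b$ in the direction of $z$. Subadditivity gives $|z-b|x-x^2/2\le L(\Delta)\rho(x)$ for all $x>0$. Hence $L(|z-b|)\le L(\Delta)$.

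(c) Only $z>\Delta$ needs proof. Take $\Delta<\Delta'<z$. Since $L(\Delta')>L(\Delta)$, some $x_0>0$ satisfies $L(\Delta)\rho(x_0)/x_0\le\Delta'-x_0/2$. At $x=x_0+z-\Delta'$ we have $\rho(x)/x\le\rho(x_0)/x_0$, so

$$zx-\frac{x^2}2-L(\Delta)\rho(x)\ge x\Big(z-\Delta'-\frac{x-x_0}{2}\Big)\ge\frac{(z-\Delta')^2}{2}.$$

Let $\Delta'\downarrow\Delta$. ∎

Define the fitted multiplier and the *fully Bayes selection threshold* by

$$\widehat\lambda=\psi'(J(\widehat\beta)),\qquad \widehat\Delta=L^{-1}(\widehat\lambda).$$

Both may be infinite, but only when $\widehat\beta=0$. For $\lambda\in[0,\infty]$, with the convention $\infty\cdot0=0$, put

$$e_\lambda(z)=\min_b\{\tfrac12(z-b)^2+\lambda\rho(|b|)\},\qquad h(\lambda)=\sup_{t\ge0}\{\psi(t)-\lambda t\}.$$

Note that $e_\lambda(z)$ is nondecreasing in $\lambda$ and lies in $[0,z^2/2]$.

**Lemma 2.** *The global mode minimizes the separable criterion $\frac12\|y-\beta\|^2+\widehat\lambda J(\beta)$, so Lemma 1(b) applies to each coordinate with $\Delta=\widehat\Delta$. Moreover, $h(\widehat\lambda)<\infty$, and $\widehat\lambda$ minimizes*

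$$F_y(\lambda)=\sum_ie_\lambda(y_i)+h(\lambda)$$

*over $[0,\infty]$.*

*Proof.* We have $\psi(t)\le\lambda t+h(\lambda)$ for all $t$ and $\lambda$. By concavity, equality holds at $t=J(\widehat\beta)$ and $\lambda=\widehat\lambda$. Therefore $(\widehat\beta,\widehat\lambda)$ jointly minimizes $\frac12\|y-\beta\|^2+\lambda J(\beta)+h(\lambda)$, and all claims follow. ∎

## 4 Bounds for the Fully Bayes Selection Threshold

The hyperprior enters $F_y$ only through $h$, which cancels when two data vectors are compared. This exchange argument is standard in monotone comparative statics (Topkis, 1978). Here it shows that a threshold which stays high in the presence of a few large observations must also stay high in the presence of many moderate ones.

**Lemma 3.** *(Comparison of Thresholds) Let $\mu$ be arbitrary, let $y$ and $y'$ agree outside a set $S$, and let $\Delta\ge0$. Suppose that*

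$$\sum_{i\in S}\rho\big((|y_i|-\Delta-1)_+\big)>\sum_{i\in S}y_i'^2. \tag{8}$$

*If $\widehat\Delta(y)\ge\Delta+1$, then $\widehat\Delta(y')>\Delta$.*

*Proof.* Write $\lambda=\widehat\lambda(y)$ and $\lambda'=\widehat\lambda(y')$. If the claim fails, then $\lambda'\le L(\Delta)<L(\Delta+1)\le\lambda$. Lemma 2 gives $F_y(\lambda)+F_{y'}(\lambda')\le F_y(\lambda')+F_{y'}(\lambda)$. After cancellation,

$$\sum_{i\in S}[e_\lambda(y_i)-e_{\lambda'}(y_i)]\le\sum_{i\in S}[e_\lambda(y_i')-e_{\lambda'}(y_i')]\le\frac12\sum_{i\in S}y_i'^2 .$$

Let $b_i$ attain $e_{L(\Delta+1)}(y_i)$. Using $b_i$ as a candidate in $e_{L(\Delta)}(y_i)$, and then Lemma 1, we obtain

$$e_\lambda(y_i)-e_{\lambda'}(y_i)\ge[L(\Delta+1)-L(\Delta)]\,\rho(|b_i|)\ge\tfrac12\rho\big((|y_i|-\Delta-1)_+\big).$$

This contradicts (8). ∎

We now construct the hyperpriors. Let $G$ be any nondecreasing concave function on $[0,\infty)$ with $1\le G(u)\le1+u$. The function $g$ in (5) qualifies: it is an infimum of nondecreasing affine functions, each at least one, and $x=1$ gives $1+u$. Put

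$$\zeta(v)=\sqrt{2\log(e+n/v)},\qquad D(u)=4+\zeta(G(u)),$$

and define

$$\mu_G=\text{the law of }L(D(U)),\qquad U\text{ standard exponential}. \tag{9}$$

The support of $\mu_G$ is a compact subset of $(0,\infty)$. For the LASSO it therefore comes from the proper hyperprior $\pi(\mathrm d\lambda)\propto\lambda^{-n}\mu_G(\mathrm d\lambda)$. Since $U/n$ is approximately $\mathscr B(1,n)$, the choice $G(u)=1+u$ is a counterpart of the beta prior that Ročková and George (2016) place on the spike-and-slab weight.

**Lemma 4.** *Under $\mu_G$, for every $y$ and every $u\ge0$,*

$$\widehat\Delta\ge D\big(1+4J(\widehat\beta)\big)\qquad\text{and}\qquad\sum_i\big(|y_i-\widehat\beta_i|-D(u)\big)_+^2\le2u. \tag{10}$$

*Proof.* Let $\kappa(v)=\log(e+n/v)\ge1$. Then $\kappa'(v)=-w(v)/v$, where $w(v)=n/(ev+n)$ is decreasing and less than one. Hence $\kappa''\ge w/v^2\ge\kappa'^2$. It follows that $\zeta=\sqrt{2\kappa}$ is convex and decreasing, with $v|\zeta'(v)|\le1/\zeta(v)$.

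Consequently $f=L\circ D$ is convex, nonincreasing, bounded and Lipschitz. By Lemma 1(a) and the inequality $uG'(u)\le G(u)$, for almost every $u$,

$$u|f'(u)|\le D(u)\,u|D'(u)|\le\frac{D(u)}{\zeta(G(u))}\le1+2\sqrt2<4 .$$

Let $\mathsf E_t$ denote expectation under the density proportional to $e^{-u-tf(u)}$. Integrating the derivative of $ue^{-u-tf(u)}$ over $(0,\infty)$ gives

$$\mathsf E_tU=1-t\,\mathsf E_t[Uf'(U)]\le1+4t.$$

By Jensen's inequality, $\psi'(t)=\mathsf E_tf(U)\ge f(1+4t)$. This is the first claim.

For the second, restrict the integral in (4) to $\{U\ge u\}$ to get $\psi(t)\le f(u)t+u$. Put $z=y-\widehat\beta$, and compare $\widehat\beta$ with $\widehat\beta+b$ in (4). Since $\psi\circ J$ is subadditive,

$$\langle z,b\rangle-\tfrac12\|b\|^2\le\psi(J(b))\le L(D(u))J(b)+u\qquad\text{for all }b\in\mathbb R^n.$$

Move $L(D(u))J(b)$ to the left, maximize coordinate by coordinate, and apply Lemma 1(c). ∎

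The second inequality in (10) will control the bias, and the first will control the false positives. Because false positives themselves lower the threshold, we need a bound on the noise that holds at all levels at once.

**Lemma 5.** *Let $V(v)=\sum_i\varepsilon_i^2\,\mathrm I(|\varepsilon_i|\ge3+\zeta(v))$ and $W=\sup_{v\ge1}(V(v)-v/8)_+$. Then $\mathsf EW\le C$.*

*Proof.* For $z\ge3$ and $0\le j\le8$ we have $(\zeta+z)^j\le z^je^{\zeta z}$. Also $\phi(\zeta+z)=e^{-\zeta^2/2}e^{-\zeta z}\phi(z)$. Thus

$$n\,\mathsf E\big[|\varepsilon_1|^j\,\mathrm I(|\varepsilon_1|\ge3+\zeta(v))\big]\le c_jv,\qquad c_j=\mathsf E\big[|\varepsilon_1|^j\,\mathrm I(|\varepsilon_1|\ge3)\big].$$

Since $c_2=6\phi(3)+2\bar\Phi(3)<1/32$, we get $\mathsf EV(v)\le v/32$. By independence, $X_k=V(2^{k+1})-\mathsf EV(2^{k+1})$ satisfies

$$\mathsf EX_k^4\le16c_82^{k+1}+3c_4^24^{k+1}\le C4^k,\qquad k\ge0.$$

The function $V$ is nondecreasing, so $V(v)-v/8\le X_k-2^k/16$ for $2^k\le v<2^{k+1}$. Using $(x-a)_+\le x^4/a^3$ for $a>0$, we conclude that $\mathsf EW\le C\sum_{k\ge0}4^k/8^k$. ∎

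## 5 Risk Properties of the Global Mode

We begin with a non-asymptotic upper bound. Its constants do not depend on $\rho$, $G$, $q$ or $M$.

**Theorem 1.** *Given $\beta_0\in\mathbb R^n$, let $S=\{i:|\beta_{0i}|>1\}$ and $J_S=\sum_{i\in S}\rho(|\beta_{0i}|)$. Under $\mu_G$, for every $u\ge0$,*

$$R(\beta_0)^{1/2}\le\Big[\sum_i\min\{\beta_{0i}^2,D(u)^2\}\Big]^{1/2}+(2u)^{1/2}+\big[\#S+C\,G(J_S)\big]^{1/2}. \tag{11}$$

*In particular, under $\mu_g$,*

$$\bar R(p)^{1/2}\le\mathcal R(p)^{1/2}+Cp^{1/2}\qquad\text{for all }p\ge1, \tag{12}$$

*so that $\bar R(p_n)\le(1+o(1))\mathcal R(p_n)$ whenever $1\le p_n=o(n)$.*

*Proof.* We first bound the false positives. Put $\widehat t=J(\widehat\beta)$ and $\widehat v=G(1+4\widehat t)$, so that $1\le\widehat v\le2+4\widehat t$. Suppose $i\notin S$ and $\widehat\beta_i\ne0$. By Lemmas 2 and 4, $|y_i|\ge\widehat\Delta\ge4+\zeta(\widehat v)$. Hence $|\varepsilon_i|\ge3+\zeta(\widehat v)$, and $\rho(|\widehat\beta_i|)\le1+|\varepsilon_i|\le\varepsilon_i^2$. With $B=\sum_{i\in S}\rho(|y_i|)$, this gives

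$$\widehat t\le B+V(\widehat v)\le B+W+\widehat v/8\le B+W+\tfrac14+\tfrac12\widehat t .$$

For $i\in S$ we have $\rho(|y_i|)\le\rho(|\beta_{0i}|)(1+|\varepsilon_i|)$, so $\mathsf EB\le2J_S$. Lemma 5 now yields $\mathsf E\widehat t\le4J_S+C$. By Jensen's inequality, the subadditivity of $G$, and $G\ge1$,

$$\mathsf EV(\widehat v)\le\mathsf EW+\tfrac18G(16J_S+C)\le C\,G(J_S). \tag{13}$$

Next, let $d_i=(|y_i-\widehat\beta_i|-D(u))_+$. The error $|\widehat\beta_i-\beta_{0i}|$ is at most $D(u)+d_i+|\varepsilon_i|$. Since $\widehat\beta_i$ lies between $0$ and $y_i$, the error is also at most $\max(|\beta_{0i}|,|\varepsilon_i|)$. If $i\notin S$ and $\widehat\beta_i=0$, it equals $|\beta_{0i}|\le1<D(u)$. In all cases,

$$|\widehat\beta_i-\beta_{0i}|\le\min\{|\beta_{0i}|,D(u)\}+d_i+|\varepsilon_i|\,\mathrm I(i\in S\text{ or }\widehat\beta_i\ne0).$$

By Lemma 4, $\sum_i d_i^2\le2u$. The squares of the last terms sum to at most $\sum_{i\in S}\varepsilon_i^2+V(\widehat v)$. Minkowski's inequality and (13) give (11).

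Finally, let $\beta_0\in\Theta(p)$, $G=g$ and $u=p$. Then $\#S\le p$, and the first sum in (11) is at most $pD(p)^{2-q}$. If $S$ is nonempty, let $x$ maximize $\rho(x)/x^q$ among the values $|\beta_{0i}|$, $i\in S$. Then $1\le x\le M$, $x^q\le p$ and $J_S\le p\rho(x)/x^q$. Inserting this $x$ in (5) shows that $g(J_S)\le2p$. If $S$ is empty, $g(J_S)=1$. Since $D(p)^{1-q/2}\le\zeta(g(p))^{1-q/2}+4$, we obtain (12). The last claim holds because $n/g(p_n)\ge n/(1+p_n)\to\infty$. ∎

For the lower bound we need one classical fact, proved with the independent blocks prior (Johnstone, 2019, Chapter 8).

**Lemma 6.** *Let $1\le m=o(n)$ be integers, and let $a\to\infty$ with $\limsup a^2/[2\log(n/m)]<1$. Over the vectors with $m$ entries equal to $a$ and the rest zero, every estimator has maximum risk at least $(1-o(1))ma^2$.*

*Proof.* Form $m$ disjoint blocks of size $N=\lfloor n/m\rfloor$, and independently place one spike uniformly in each. Within a block, the posterior probability $w$ of the true position $I$ is at most $\exp\{a(a+\varepsilon_I-\max_{j\ne I}\varepsilon_j)\}$. This tends to zero in probability, because the maximum divided by $\sqrt{2\log N}$ tends to one in probability. The posterior mean at position $I$ is $aw$, so the Bayes risk is at least $ma^2\,\mathsf E(1-w)^2$. ∎

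*Remark 1.* Taking $a^2=2(1-\delta)\log(n/p)$ and $m=\lfloor p/a^q\rfloor$ in Lemma 6, and $\rho(x)=\min(x,1)$ in Theorem 1, confirms (3) along all sparse sequences for every $M\ge\sqrt{2\log n}$.

The next theorem shows that $\mathcal R$ cannot be improved in the sense customary in adaptive estimation (Lepski, 1990; Brown and Low, 1996): a small gain on one class forces a much larger loss on another.

**Theorem 2.** *Fix a base penalty, a sparse sequence $p_n$ and $\delta\in(0,1)$. Let $\mu_n$ be any mixing measures, and suppose that*

$$\bar R(p_n)\le(1-\delta)\,\mathcal R(p_n) \tag{14}$$

*for infinitely many $n$. Then there is a sparse sequence $s_n\le p_n$ such that, for all sufficiently large $n$ satisfying (14),*

$$\bar R(s_n)\ge\Big(\frac{n}{g(p_n)}\Big)^{\delta/3}\mathcal R(s_n). \tag{15}$$

*Consequently, if $\bar R=O(\mathcal R)$ along every sparse sequence, then $\liminf\bar R/\mathcal R\ge1$ along every sparse sequence.*

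*Proof.* We drop the index $n$ and take limits along the values satisfying (14). Put

$$\ell=\log\Big(e+\frac n{g(p)}\Big),\quad a=\sqrt{2(1-\tfrac{3\delta}4)\ell},\quad \Delta=\sqrt{2(1-\tfrac\delta2)\ell},\quad m=\lfloor p/a^q\rfloor .$$

Then $\ell\to\infty$, $ne^{-\ell}\sim g(p)$ and $\Delta-a\to\infty$. For large $n$ we have $1\le a\le\sqrt{2\log n}\le M$, so vectors with $m$ entries equal to $a$ and the rest zero belong to $\Theta(p)$. Since $p$ is sparse, $m\sim p/a^q$, and therefore

$$ma^2\ge\big(1-\tfrac{3\delta}4-o(1)\big)\mathcal R(p). \tag{16}$$

*Step 1: $g(p)$ is much smaller than $m$.* If $\log(n/m)\ge(1-\delta/2)\ell$ held infinitely often, Lemma 6 and (16) would contradict (14). Hence, for large $n$,

$$p\ge m\ge\tfrac12\,g(p)\,e^{\delta\ell/2}. \tag{17}$$

*Step 2: a vector in a small ball with a large penalty.* Choose a finite $x\in[1,M]$ with $x^q(1+p/\rho(x))\le2g(p)$. By (17),

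$$x\ge\rho(x)\ge\frac{p}{2g(p)}\ge\tfrac14e^{\delta\ell/2},$$

so $x\ge4(\Delta+1)$ for large $n$. Set

$$k=\big\lceil\ell^2(1+p/\rho(x))\big\rceil,\qquad s=\lceil4\ell^2g(p)\rceil .$$

Then $k\rho(x)\ge\ell^2p$, and $k\le kx^q\le s\le m$ for large $n$, again by (17). We have $s\ge\sqrt n$ when $g(p)\ge\sqrt n$, and $s\ge(\log n)^2$ otherwise. Thus $s$ is a sparse sequence, once we put $s=p$ at the remaining values of $n$.

Let $\beta_0\in\Theta(s)$ have its first $k$ entries equal to $x$, and let $\beta_0'\in\Theta(p)$ have its first $m$ entries equal to $a$. All other entries are zero. Put $y=\beta_0+\varepsilon$ and $y'=\beta_0'+\varepsilon$, with the same noise. These vectors agree outside $S=\{1,\dots,m\}$.

Each $i\le k$ with $\varepsilon_i\ge-x/4$ contributes at least $\rho(x/2)\ge\rho(x)/2$ to the left side of (8). By Markov's inequality, there are at least $k/2$ such indices with probability at least $1-2\bar\Phi(x/4)$. The left side is then at least $\ell^2p/4$. The right side of (8) has expectation $m(1+a^2)\le3\ell p$. So (8) holds with probability tending to one, and Lemma 3 gives

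$$\mathsf P\big(\widehat\Delta(y)<\Delta+1\big)\ge\mathsf P\big(\widehat\Delta(y')\le\Delta\big)-o(1). \tag{18}$$

*Step 3: the threshold is often low at $\beta_0'$.* If $\widehat\Delta(y')>\Delta$, $i\le m$ and $|\varepsilon_i|\le\Delta-a$, then $\widehat\beta_i(y')=0$. Hence

$$R(\beta_0')\ge ma^2\big[\mathsf P(\widehat\Delta(y')>\Delta)-2\bar\Phi(\Delta-a)\big].$$

Together with (14) and (16), this shows that $\mathsf P(\widehat\Delta(y')\le\Delta)\ge\delta/4-o(1)$. By (18), $\mathsf P(\widehat\Delta(y)<\Delta+1)\ge\delta/4-o(1)$.

*Step 4: a low threshold is costly at $\beta_0$.* Let $Z$ count the indices $i>k$ with $|\varepsilon_i|>\Delta+2$. When $\widehat\Delta(y)<\Delta+1$, each of them has $|\widehat\beta_i(y)|\ge1$, so the loss is at least $Z$. The variable $Z$ is binomial with mean

$$\mathsf EZ=2(n-k)\bar\Phi(\Delta+2)=g(p)\,e^{(\delta/2+o(1))\ell}\to\infty .$$

Thus $Z\ge\mathsf EZ/2$ with probability tending to one, and Step 3 gives

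$$\bar R(s)\ge R(\beta_0)\ge g(p)\,e^{(\delta/2+o(1))\ell}.$$

It remains to bound $\mathcal R(s)$. By concavity, $g(s)\ge(s/p)g(p)\ge g(p)^2/n$. Hence $\log(e+n/g(s))\le2\ell$, and $\mathcal R(s)\le4s\ell\le20\ell^3g(p)$. Since $e^\ell\ge n/g(p)$, we obtain (15). The final assertion follows because $n/g(p)\to\infty$. ∎

*Remark 2.* Lemmas 2 and 3 and Theorem 2 use only that $\psi$ is continuous, concave and nondecreasing with $\psi(0)=0$. They therefore also cover joint maximization over $(\beta,\lambda)$, for which $\psi(t)=\inf_\lambda\{\lambda t+H(\lambda)\}$ with $\inf H=0$.

### 5.1 Adapting to the Sparsity

We can now say which penalties can be made adaptive by mixing across coordinates.

**Corollary 1.** *Let $M=\infty$ and $0\le q<2$. For any base penalty, the following are equivalent.*

*(i) $\rho(x)=O(x^q)$ as $x\to\infty$.*

*(ii) Some sequence of mixing measures has $\bar R(p_n)\sim R^*(p_n)$ along every sparse sequence.*

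*(iii) Some sequence of mixing measures has $\bar R(p_n)=O(R^*(p_n))$ along every sparse sequence.*

*Moreover, $\mu_G$ with $G(u)=1+u$ achieves (ii) simultaneously for all $q$ satisfying (i).*

*Proof.* Under (i), $J_S=O(p)$ uniformly over $\Theta(p)$. Applying (11) with $G(u)=1+u$ and $u=p$ gives the upper bound in (ii) and the final claim. The matching lower bound is (3). Clearly (ii) implies (iii).

Suppose that (iii) holds and (i) fails. Then $\limsup_{u\to\infty}g(u)/u\le\inf_{x\ge1}x^q/\rho(x)=0$. Hence $r_n=\log(n/g(n))$ tends to infinity, while $r_n\le\log n$. The sequence $p_n=\lceil n/r_n\rceil$ is sparse, and

$$\mathcal R(p_n)/R^*(p_n)\ge(r_n/\log r_n)^{1-q/2}\to\infty .$$

So (iii) implies (14) with $\delta=1/2$. Theorem 2 then gives a sparse sequence with $\bar R(s_n)/\mathcal R(s_n)\to\infty$. But $g(s_n)\le2s_n$ implies $\mathcal R(s_n)\ge(1-o(1))R^*(s_n)$, contradicting (iii). ∎

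Thus the bridge penalty $x^r$ can be made adaptive exactly when $q\ge r$. The log penalty can be made adaptive for every $q>0$, but not for $q=0$. On nearly black vectors, only bounded penalties qualify. For the $\ell_0$ penalty, the positive conclusion agrees with that of Wu and Zhou (2013).

We end by returning to the fully Bayes LASSO.

**Corollary 2.** *Let $\rho(x)=x$. Along sparse sequences,*

$$\mathcal R(p)\sim\begin{cases}p\,[2\log(n/p)]^{1-q/2}, & 1\le q<2,\\[2pt] p\,[2\log(n/p^q)]^{1-q/2}, & 0\le q<1,\ M=\infty,\\[2pt] 2p\log\big(n\min\{1,M/p\}\big), & q=0.\end{cases}$$

*In each case, a proper hyperprior that does not depend on $p$ has $\bar R\sim\mathcal R$ along every sparse sequence. In the second case, any hyperpriors satisfying (14) have $\bar R(s_n)\ge(n^{1-q}/2)^{\delta/3}\mathcal R(s_n)$ for some sparse $s_n\le p_n$ and all large $n$ at which (14) holds.*

*Proof.* Here $g(p)=\inf_{1\le x\le M}(x^q+px^{q-1})$. For $q\ge1$ this equals $1+p$, and for $q=0$ it equals $1+p/M$. For $q<1$ and $M=\infty$, one of the two terms is always at least $p^q$, and both equal $p^q$ at $x=p$. Hence $p^q\le g(p)\le2p^q$. Now apply Theorems 1 and 2. ∎

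For $p=n^\gamma$ with $0<\gamma<1$, and for $q<1$ and $M=\infty$, the price relative to the minimax risk is therefore

$$\Big(\frac{1-q\gamma}{1-\gamma}\Big)^{1-q/2}.$$

At $q=0$ this is the factor $1/(1-\gamma)$ paid by the universal threshold $\sqrt{2\log n}$. It decreases continuously to one as $q\uparrow1$.

## 6 Discussion

Whether mixing across coordinates can adapt depends only on the growth of the penalty that the random multiplier scales. The difficulty found by Ročková and George (2016) for the fully Bayes LASSO persists under every hyperprior when $q<1$ and the amplitudes are unrestricted. For $1\le q<2$, a suitable hyperprior removes it completely.

The criterion also suggests why their spike-and-slab construction fares better. With a point-mass spike, the mixing weight scales the bounded penalty $\mathrm I(\beta_i\ne0)$, while the unbounded slab penalty is held fixed. This is only an interpretation, since the Spike-and-Slab LASSO with a finite spike parameter is not of the form (4).

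All our results concern the global mode. The hyperpriors (9) are designed for that purpose, and we make no claim about contraction of the corresponding posteriors. It remains open to find the analogue of $g$ when several multipliers are mixed jointly, as in a fully Bayes elastic net.
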